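# Dimension-Free Bounds on the Identification Rate of Correlated Log-Concave Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A database that answers similarity queries from short signatures must never reject a similar item, and it should reject almost all others. The smallest signature rate that allows this is the *identification rate*. For correlated Gaussian sources and quadratic similarity, Wu, Wang and Flierl gave a reverse water-filling formula. It relies on the independence of the components after the Karhunen-Loève transform (KLT). For other sources the components are only uncorrelated. In this paper, we treat log-concave sources. Data and query are independent and have the same zero-mean law, which either consists of i.i.d. blocks or is stationary with a bounded spectral density.

We show that, at every rate, the gap between the largest achievable similarity threshold and twice the signal power equals its Gaussian value up to a universal factor. Hence, a component-based scheme designed from the covariance alone is within a universal number of bits per sample of the optimum. At low rates, a non-Gaussian source can be much easier than a Gaussian one, and we give a second bound for this regime. In the block model it is attained, up to a universal factor and for every covariance and rate, by independent Laplace components. It follows from a transport inequality: if $X$ is log-concave with covariance eigenvalues $\xi_i$ and $U$ is finite-valued, then for all $\tau>0$,
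$$\mathbb E\,W_2^2(P_{X|U},P_X)\le 1400\Big(\tau I(X;U)+\sum_i\xi_ie^{-\tau/\xi_i}\Big).$$

## I. Introduction

Large databases are often searched through compressed signatures of their items. Given a query, the system uses the signatures to discard items and then inspects the remaining ones in full. A wrongly discarded item is lost, so false negatives are forbidden. False positives only cost time. The basic question is how short the signatures can be while false positives remain rare.

The information-theoretic study of this question began with Ahlswede, Yang and Zhang [1]. Ingber, Courtade and Weissman [2] found the identification rate of i.i.d. Gaussian sources and showed that they are the hardest memoryless sources of a given variance. They also pointed out that a converse for other continuous sources was lacking, because the necessary isoperimetric inequalities were unknown. Ingber and Weissman [3] expressed the identification rate of memoryless sources on finite alphabets through a transport distance.

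Real data are correlated. Wu, Wang and Flierl [4] therefore proposed to apply the KLT and to process each component separately, and they obtained a reverse water-filling formula for Gaussian sources. The KLT and this formula depend only on the covariance, so both can be applied to any source. However, the components of a non-Gaussian source remain dependent, and a joint encoder might exploit this dependence. Without further assumptions it can indeed do so (Section V-B).

Log-concave laws are a broad class in which to study this question. They include Gaussian, Laplace and logistic laws, their filtered versions, uniform laws on convex bodies, and Markov random fields with convex potentials. Their entropies and rate-distortion functions were compared with Gaussian ones in [5], [6]. Their geometry has recently been clarified with the help of Eldan's stochastic localization [7]. This includes the slicing theorem [8], [9], the thin-shell theorem [10], a variance bound for quadratic forms [11], and the Kannan–Lovász–Simonovits (KLS) conjecture (see [12]). However, KLS concentration gives no converse for an isotropic source once a signature for $n$ samples is longer than about $\sqrt n$ nats. Positive rates require signatures of length proportional to $n$.

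In this paper, we bound the largest threshold $D^*(R)$ that is achievable at rate $R$. Data and query are independent with the same zero-mean log-concave law, either in i.i.d. blocks or stationary with a bounded spectral density. Let $\sigma^2$ be the signal power, and let $D_{\rm G}(R)$ be the Gaussian curve of [4] for the same spectrum. We prove that
$$c\,\big(2\sigma^2-D_{\rm G}(R)\big)\le 2\sigma^2-D^*(R)\le 2\sigma^2-D_{\rm G}(R),\qquad D^*(R)\le1400\,D_{\rm L}(R).$$
Here $c>0$ is universal, and $D_{\rm L}$ is a second explicit function of the spectrum. In the block model, independent Laplace components achieve $D_{\rm L}(R)/36$. Thus both extremes of the log-concave class have independent components: the Gaussian source is the hardest, and the Laplace source is the easiest up to a universal factor.

The main contributions are the two converses, Theorems 1 and 2, which hold in every dimension. They use the results of [9] and [11] as inputs. The method of deriving concentration from transport goes back to Marton [13]. We couple martingale representations as in [14], and we build on the parallel coupling of Klartag and Lehec [10].

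The paper is organized as follows. Section II states the problem and the cited results. Section III treats multivariate log-concave sources, and Section IV treats sources with memory. Section V shows that the low-rate bound is sharp and gives comparisons. Section VI concludes.

*Logarithms are natural, $z_+=\max(z,0)$ and $\log^+z=(\log z)_+$. Functions of symmetric matrices act on the eigenvalues. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $h$ for differential entropy, and $\mathrm{KL}$ for relative entropy. The vector $(X_1,\dots,X_i)$ is denoted by $X^i$.*

## II. Quadratic Similarity Queries

We follow the setting of [2]. Two sequences $x,y\in\mathbb R^n$ are *$D$-similar* if $\|x-y\|^2\le nD$. A scheme of rate $R$ consists of a Borel *signature assignment* $T$ on $\mathbb R^n$ with at most $e^{nR}$ values, and a Borel *query function* $g(T(x),y)\in\{\text{no},\text{maybe}\}$. It is *$D$-admissible* if it answers maybe for every $D$-similar pair.

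The data $X$ and the query $Y$ are independent and identically distributed. A rate $R$ is *$D$-achievable* if there are $D$-admissible schemes of rate $R$ with $\Pr\{\text{maybe}\}\to0$ as $n\to\infty$. The *identification rate* $R^*_{\rm ID}(D)$ is the infimum of these rates. Likewise, $D^*(R)$ is the supremum of the thresholds $D$ for which $R$ is $D$-achievable.

Let $W_2^2(\mu,\nu)$ be the minimum of $\mathbb E\|X-Y\|^2$ over all couplings of $\mu$ and $\nu$. For a finite-valued $U$ that is jointly distributed with $X$, put
$$\mathcal W(X|U)=\sum_u\Pr\{U=u\}\,W_2^2\big(P_{X|U=u},P_X\big).$$

A random vector is *log-concave* if it has a density $e^{-V}$ with $V:\mathbb R^n\to(-\infty,\infty]$ convex. It is *isotropic* if it has zero mean and identity covariance. Log-concavity is preserved by products, marginals, invertible affine maps, and conditioning on convex sets of positive probability. We use three further facts.

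**(F1)** Suppose that the density of $\mu$ is $e^{-t\|x\|^2/2}$ times a log-concave function, with $t>0$. Then $\operatorname{Cov}(\mu)\preceq t^{-1}\mathrm{Id}$ [15], and $W_2^2(\nu,\mu)\le\frac2t\mathrm{KL}(\nu\|\mu)$ for every $\nu$ [16], [17].

**(F2)** [11, Theorem 1.2] If $Z$ is isotropic and log-concave and $G$ is symmetric, then $\operatorname{Var}(Z^\top GZ)\le8\|G\|_F^2$. Taking $G=\mathbb E[Z_iZZ^\top]$ and applying the Cauchy–Schwarz inequality, as in [11], gives
$$\sum_{j,k}\big(\mathbb E[Z_iZ_jZ_k]\big)^2\le8\quad\text{for every }i.\tag{1}$$

**(F3)** [9, Eq. (6)] There is a universal $\Delta<\infty$ such that every log-concave $X$ in every $\mathbb R^m$ satisfies $h(X)\ge\frac12\log\det\big(2\pi e\operatorname{Cov}(X)\big)-\Delta m$.

Throughout the paper, $c=e^{-\Delta}/5$.

## III. Identification Rate of Multivariate Log-Concave Sources

In Sections III-A to III-D, the data vector $X\in\mathbb R^n$ is log-concave with zero mean. The KLT preserves distances and log-concavity. We therefore work in the transform domain, where the covariance is diagonal with entries $\xi_1\ge\dots\ge\xi_n>0$.

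### A. A Component-based Model

We group the components by variance and quantize each group separately with a covering code, as in [2]. Each group reports a lower bound on its share of the distance, and these bounds are added. We do not merge binary decisions by a logical AND, as is done in [4], because a similar pair may exceed the threshold of a single component.

**Lemma 1.** *Consider a sequence of such sources with $n\to\infty$ and $\xi_1$ bounded. Let $\tau,\varepsilon>0$, and suppose that for all large $n$,*
$$R\ge\frac1n\sum_i\log^+\frac{\xi_i}\tau+\varepsilon,\qquad D\le\frac2n\sum_i(\xi_i-\tau)_+-\varepsilon .$$
*Then $R$ is $D$-achievable by schemes that depend only on the covariance.*

*Proof.* Fix a small $\eta>0$. Group the components with $\xi_i>\tau$ into bands $\zeta e^{-\eta}<\xi_i\le\zeta$, where $\zeta=\tau e^{j\eta}$ and $j\ge1$. The number of bands is bounded. Ignore all other components, and all bands with fewer than $\sqrt n$ members.

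Consider a band with $m$ members, and let $x,y$ be the corresponding subvectors. Call $x$ typical if $m\zeta e^{-2\eta}\le\|x\|^2\le m\zeta e^{2\eta}$. By (F2), the squared norm has variance at most $8m\zeta^2$. Hence, data and query are typical with probability tending to one.

By [18], the ball of radius $e^\eta\sqrt{m\zeta}$ can be covered by $\exp\big(m\log(\zeta/\tau)+O(\log m)\big)$ balls of radius $\varrho=e^\eta\tau\sqrt{m/\zeta}$. Their centers have norm $O(\sqrt m)$. For each band, the signature names the center $\hat x$ of a ball that contains $x$. If some band is atypical, the signature is an erasure symbol. The rate is at most $\frac1n\sum_i\log^+(\xi_i/\tau)+\eta+o(1)$.

Each band computes
$$\ell=m\zeta e^{-2\eta}+\|y\|^2-2\langle\hat x,y\rangle-2\varrho\|y\|\ \le\ \|x-y\|^2 .$$
The scheme answers no exactly when there is no erasure and $\sum\ell>nD$. It is therefore $D$-admissible.

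By independence, $\langle\hat x,y\rangle$ has zero mean and variance $O(m)$. With probability tending to one, every band thus satisfies $\ell\ge2m(\zeta e^{-2\eta}-\tau e^{2\eta})-\eta m$. Then $\sum\ell\ge2\sum_i(\xi_i-\tau)_+-O(\eta n)-o(n)$. A sufficiently small $\eta$ completes the proof. ∎

### B. $D$-admissible Condition

Admissibility forces the conditional law of the data away from the law of the query. The next lemma is a one-shot form of the relation found in [3].

**Lemma 2.** *Every $D$-admissible scheme satisfies $nD\Pr\{\text{no}\}\le\mathcal W\big(X|T(X)\big)$.*

*Proof.* Let $N_u=\{y:g(u,y)=\text{no}\}$. If $T(x)=u$ and $y\in N_u$, then $\|x-y\|^2>nD$. Hence, every coupling of $P_{X|T(X)=u}$ and $P_X$ costs at least $nD\,P_X(N_u)$. Now average over $u$. ∎

A scheme of rate $R$ has $I(X;T(X))\le nR$. It remains to bound $\mathcal W$ in terms of mutual information.

### C. $D$-achievable Condition near the Similarity Limit

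**Theorem 1.** *Let $U$ be finite-valued, let $\tau>0$, and suppose that $I(X;U)\le\sum_i\log^+(\xi_i/\tau)$. Then*
$$\mathcal W(X|U)\le2\sum_i\xi_i-2c\sum_i\min(\xi_i,\tau).$$
*If $X$ is Gaussian, this holds with $1$ in place of $c$.*

We generate data and query from the same Brownian motion. The data use a lower triangular diffusion matrix, and the query uses an upper triangular one. All cross terms caused by the dependence between components then vanish.

*Proof.* Let $B$ be a standard Brownian motion in $\mathbb R^n$, independent of $U$.

*Step 1: The query.* Let $\nu$ be $P_X$ conditioned on a large ball. We run Eldan's process [7] with a triangular square root. Let
$$\nu_t(dy)\propto\exp\big(\langle z_t,y\rangle-\tfrac12y^\top Q_ty\big)\,\nu(dy)$$
have mean $a_t$ and covariance $A_t=K_tK_t^\top$, where $K_t$ is upper triangular with positive diagonal. The parameters start at zero and solve
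$$dz_t=A_t^{-1}a_t\,dt+K_t^{-\top}dB_t,\qquad dQ_t=A_t^{-1}dt .$$
The coefficients are smooth in $(z,Q)$, so a solution exists up to an explosion time. Each $\nu_t$ is log-concave.

Itô's formula gives $d\nu_t(y)=\langle K_t^{-1}(y-a_t),dB_t\rangle\,\nu_t(y)$. Consequently,
$$da_t=K_t\,dB_t,\qquad dA_t=\sum_kK_tH_kK_t^\top\,dB_{t,k}-A_t\,dt .$$
Here $(H_k)_{ij}=H_{ijk}$ are the third moments of the isotropic vector $K_t^{-1}(y-a_t)$ under $\nu_t$.

Let $[i]$ denote the principal submatrix with indices $i,\dots,n$. By triangularity, $A^{[i]}=K^{[i]}K^{[i]\top}$ and $(KH_kK^\top)^{[i]}=K^{[i]}H_k^{[i]}K^{[i]\top}$. Therefore,
$$d\log\det A^{[i]}=\sum_k\operatorname{tr}H_k^{[i]}\,dB_{t,k}-\Big(n-i+1+\tfrac12\sum_k\|H_k^{[i]}\|_F^2\Big)dt .$$
Since $\det A^{[i]}=\prod_{j\ge i}K_{jj}^2$, subtracting the equation for $i+1$ yields
$$d\log K_{ii}^2=\sum_kH_{iik}\,dB_{t,k}-\Big(1+\tfrac12\sum_kH_{iik}^2+\sum_{j>i}\sum_kH_{ijk}^2\Big)dt .$$
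By (1), all coefficients are bounded and the drift is at least $-9$. Thus $\det A_t$ does not approach zero in finite time. As $\nu$ has compact support, $A_t$ and $a_t$ are bounded, and so there is no explosion. Moreover,
$$\mathbb E\log K_{ii}(t)\ge\log K_{ii}(0)-9t/2.\tag{2}$$

Given $(U,B)$, draw $Y'$ from $\nu_1$. For each Borel set $E$, the process $\nu_t(E)$ is a bounded martingale. Hence, $Y'$ has law $\nu$ and is independent of $U$.

*Step 2: The data.* Let $F^u$ be the Knothe map [19] from the standard Gaussian law to $P_{X|U=u}$. Its $i$th coordinate is a conditional quantile function. It depends only on the first $i$ arguments and is nondecreasing in the $i$th. We realize $X$ as $F^U(B_1)$.

Let $F_i'$ be the almost everywhere derivative of $F_i^U$ in its $i$th argument, evaluated at $B_1$. It equals $\varphi(B_{1,i})/p(X_i|X^{i-1},U)$, where $\varphi$ is the standard normal density and $p$ is the conditional density. Thus
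$$\mathbb E\log F_i'=h(X_i|X^{i-1},U)-\tfrac12\log(2\pi e)=\tfrac12\log\xi_i-\delta_i-r_i,\tag{3}$$
where
$$\delta_i=\tfrac12\log(2\pi e\xi_i)-h(X_i|X^{i-1}),\qquad r_i=I(X_i;U|X^{i-1})\ge0 .$$

For $0<t<1$, the function $f_i^u(t,w)=\mathbb E\,F_i^u(w+B_1-B_t)$ is smooth. Put $\Gamma_{ij}(t)=\partial_jf_i^U(t,B_t)$. Itô's formula and $L^2$ martingale convergence give
$$X_i=\mathbb E[X_i|U]+\sum_{j\le i}\int_0^1\Gamma_{ij}(t)\,dB_{t,j}.$$
The difference quotients of $F_i^u$ in the $i$th argument are nonnegative. Hence, Fatou's lemma gives $\Gamma_{ii}(t)\ge\mathbb E[F_i'\mid U,(B_q)_{q\le t}]$.

*Step 3: The correlation.* The variable $X_i$ is driven by the coordinates $j\le i$ of $B$, while the $i$th entry of $a_t$ is driven by the coordinates $j\ge i$. Recall that $\mathbb EX=0$. The Itô isometry, Jensen's inequality, (2) and (3) give
$$\begin{aligned}\mathbb E\langle X,Y'\rangle=\mathbb E\langle X,a_1-a_0\rangle&=\sum_i\int_0^1\mathbb E[\Gamma_{ii}(t)K_{ii}(t)]\,dt\\&\ge\sum_i\int_0^1\exp\big(\mathbb E\log F_i'+\mathbb E\log K_{ii}(t)\big)\,dt\\&\ge\frac15\sum_iK_{ii}(0)\sqrt{\xi_i}\,e^{-\delta_i-r_i},\end{aligned}$$
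because $\int_0^1e^{-9t/2}dt>1/5$. Given $U=u$, the pair $(X,Y')$ couples $P_{X|U=u}$ and $\nu$. As the ball grows, $W_2(\nu,P_X)\to0$ and $K_{ii}(0)\to\sqrt{\xi_i}$. Therefore,
$$\mathcal W(X|U)\le2\sum_i\xi_i-\frac25\sum_i\xi_ie^{-\delta_i-r_i}.\tag{4}$$

*Step 4: Rate allocation.* Put $w_i=\min(\xi_i,\tau)$, $w=\sum_iw_i$ and $r_i^*=\log^+(\xi_i/\tau)$, so that $\xi_i=w_ie^{r_i^*}$. Since $\sum_ir_i=I(X;U)$,
$$\sum_iw_ir_i\le\tau I(X;U)\le\tau\sum_ir_i^*=\sum_iw_ir_i^* .$$
Applying (F3) to $X^m$ gives $\sum_{i\le m}\delta_i\le\Delta m$ for every $m$. The $w_i$ are nonincreasing, so summation by parts gives $\sum_iw_i\delta_i\le\Delta w$. By Jensen's inequality,
$$\sum_i\xi_ie^{-\delta_i-r_i}\ge w\exp\Big(\frac1w\sum_iw_i(r_i^*-r_i-\delta_i)\Big)\ge e^{-\Delta}w .$$
Together with (4), this proves the bound.

If $X$ is Gaussian, replace Step 1 by $Y'=\operatorname{diag}(\sqrt{\xi_i})B_1$. Then $K_{ii}(t)=\sqrt{\xi_i}$ and $\delta_i=0$, so both factors $1/5$ and $e^{-\Delta}$ disappear. ∎

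### D. $D$-achievable Condition at Low Rates

Theorem 1 leaves open whether a vanishing rate can support a positive threshold. The following inequality controls this regime. Neither it nor Lemma 3 requires zero mean.

**Theorem 2.** *Let $X$ be log-concave with covariance eigenvalues $\xi_1,\dots,\xi_n$, and let $U$ be finite-valued. For every $\tau>0$,*
$$\mathcal W(X|U)\le1400\Big(\tau I(X;U)+\sum_i\xi_ie^{-\tau/\xi_i}\Big).\tag{5}$$
*In particular, if $X$ is isotropic and $0<I=I(X;U)\le n$, then $\mathcal W(X|U)\le1400\,I\log(en/I)$.*

The proof observes $X$ in Gaussian noise. For a compactly supported law $\mu$ with a density, let
$$\mu_{t,z}(dx)\propto e^{\langle z,x\rangle-t\|x\|^2/2}\mu(dx)$$
have mean $a(t,z)$ and covariance $A(t,z)=\nabla_za(t,z)$. Both are bounded and smooth.

Let $X\sim\mu$ and $Z_t=tX+\tilde B_t$, where $\tilde B$ is an independent Brownian motion. We use two standard facts from filtering theory [10, Section 2]. First, the law of $X$ given $(Z_q)_{q\le t}$ is $\mu_{t,Z_t}$. Second,
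$$dZ_t=a(t,Z_t)\,dt+dB_t\tag{6}$$
for a Brownian motion $B$. Itô's formula then shows that $A_t=A(t,Z_t)$ satisfies
$$dA_t=\sum_kS_k\,dB_{t,k}-A_t^2\,dt,$$
where $(S_k)_{ij}=S_{ijk}$ are the third central moments of $\mu_{t,Z_t}$.

We first show that $A_t$ has few large eigenvalues. Guan [8] proved an estimate of this kind for isotropic laws, also by means of a trace potential; see also [10]. We need a version for general spectra with exponential decay.

**Lemma 3.** *Let $\mu$ be log-concave and compactly supported, with covariance eigenvalues $\xi_i$. For $b>0$ and $0\le t\le1/(24b)$,*
$$\mathbb E\operatorname{tr}(A_t-b\,\mathrm{Id})_+\le2e^2\sum_i\xi_ie^{-b/\xi_i}.$$

*Proof.* For $\beta>0$, put
$$f_\beta(\lambda)=\frac1\beta\int_0^\lambda e^{-\beta/v}dv,\qquad q_\beta(\lambda)=\lambda e^{-\beta/\lambda}.$$
The function $q_\beta$ is increasing, and $\partial_\beta f_\beta=-q_\beta/\beta^2$.

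Work in an eigenbasis of $A_t$, with eigenvalues $\lambda_i>0$. Write $S_{ijk}^2=\lambda_i\lambda_j\lambda_kH_{ijk}^2$, where the symmetric tensor $H$ satisfies (1). For fixed $\beta$, the drift of $\operatorname{tr}f_\beta(A_t)$ is
$$-\sum_i\lambda_i^2f_\beta'(\lambda_i)+\frac12\sum_{i,j,k}H_{ijk}^2\,\lambda_i\lambda_j\lambda_k\,\frac{f_\beta'(\lambda_i)-f_\beta'(\lambda_j)}{\lambda_i-\lambda_j},$$
where the quotient is read as a derivative if $\lambda_i=\lambda_j$. By the mean value theorem,
$$\lambda_i\lambda_j\frac{f_\beta'(\lambda_i)-f_\beta'(\lambda_j)}{\lambda_i-\lambda_j}=\frac{e^{-\beta/\lambda_i}-e^{-\beta/\lambda_j}}{\beta/\lambda_j-\beta/\lambda_i}\le e^{-\beta/\max(\lambda_i,\lambda_j)}.$$
After multiplication by $\lambda_k$, this is at most $q_\beta(\max(\lambda_i,\lambda_j,\lambda_k))$. Hence, the drift is at most
$$\frac12\sum_{i,j,k}H_{ijk}^2\big(q_\beta(\lambda_i)+q_\beta(\lambda_j)+q_\beta(\lambda_k)\big)\le12\sum_iq_\beta(\lambda_i).$$

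Now let $\beta(t)=b/(1-12bt)$, so that $\beta'=12\beta^2$. The time derivative of $f_{\beta(t)}$ cancels this bound. The martingale part has bounded coefficients, so $\operatorname{tr}f_{\beta(t)}(A_t)$ is a supermartingale. For $t\le1/(24b)$ we have $\beta(t)\le2b$, and therefore
$$\mathbb E\operatorname{tr}f_{2b}(A_t)\le\operatorname{tr}f_b(A_0)\le\frac1b\sum_i\xi_ie^{-b/\xi_i}.$$
Finally, $f_{2b}(\lambda)\ge(\lambda-b)_+/(2be^2)$. ∎

*Proof of Theorem 2.* *Step 1: Reductions.* By scaling, let $\tau=1$. In the KLT domain write $X=(X',X'')$, where $X'$ holds the components with $\xi_i\ge1$. For each $u$, extend an optimal coupling of $P_{X''|U=u}$ and $P_{X''}$ to the full vectors. On average over $u$, the additional components cost at most
$$4\sum_{\xi_i\ge1}\xi_i\le4e\sum_{\xi_i\ge1}\xi_ie^{-1/\xi_i}.$$
Also, $I(X'';U)\le I(X;U)$. We may therefore assume that all $\xi_i<1$.

Next, condition $(X,U)$ on $X$ lying in a large ball. As $U$ is finite-valued, both sides of (5) converge when the ball grows. So we may also assume that $\mu=P_X$ has compact support. Put
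$$I=I(X;U),\qquad\Lambda=\sum_i\xi_ie^{-1/\xi_i},\qquad s=\frac1{24},\qquad b(t)=\sqrt{s/t}\quad(0<t\le s).$$

Let $A_t^+=(A_t-b(t)\mathrm{Id})_+$. We have $b(t)\ge1$ and $t\le1/(24b(t))$. Also, $e^{-b/\xi}\le e^{1-b}e^{-1/\xi}$ whenever $\xi\le1\le b$. Lemma 3 and the bound $A_t\preceq t^{-1}\mathrm{Id}$ from (F1) thus give
$$\mathbb E\|A_t^+\|_F^2\le2e^3\,t^{-1}e^{-b(t)}\Lambda.\tag{7}$$

*Step 2: The effect of the signature.* Let $\mu^u=P_{X|U=u}$, and define $\mu^u_{t,z}$ and $a^u$ from $\mu^u$ as above. Put $v^u=a^u-a$. Then
$$v^U(t,Z_t)=\mathbb E[X|Z_t,U]-\mathbb E[X|Z_t].$$
We apply the relation between mutual information and minimum mean-square error [20], with and without conditioning on $U$. This gives
$$\frac12\int_0^s\mathbb E\|v^U(t,Z_t)\|^2dt=I(X;Z_s)-I(X;Z_s|U)=I(U;Z_s)\le I.\tag{8}$$
The law of total covariance gives
$$\mathbb E\big[v^U(t,Z_t)\,v^U(t,Z_t)^\top\,\big|\,Z_t\big]\preceq A_t\preceq t^{-1}\mathrm{Id}.\tag{9}$$

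*Step 3: Forgetting the signature at time $r$.* Let $B$ now be a Brownian motion independent of $U$. For $0\le r\le s$, let $Z^{(r)}$ solve
$$Z_t^{(r)}=B_t+\int_0^t\Big(a\big(q,Z_q^{(r)}\big)+\mathbf 1\{q\le r\}\,v^U\big(q,Z_q^{(r)}\big)\Big)dq .$$
By (6) for each $\mu^u$, the pair $(U,Z^{(s)})$ has the law of $(U,Z)$ on $[0,s]$. By (6) for $\mu$, the process $Z^{(0)}$ has the law of $Z$, and it is independent of $U$.

Up to time $r$, the process $Z^{(r)}$ equals $Z^{(s)}$. Afterwards it follows (6), driven by fresh increments of $B$. Consequently, the path $(Z_t^{(r)})_{r\le t\le s}$ has two properties:

- It has the law of $(Z_t)_{r\le t\le s}$, so (7) applies along it.
- It is conditionally independent of $U$ given $Z_r^{(s)}$.

After subtracting $B$, the equation for $Z^{(r)}$ is an ordinary differential equation for each Brownian path. Differentiating its flow in the switching time gives
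$$\partial_rZ_s^{(r)}=J_{r,s}V_r,\qquad V_r=v^U\big(r,Z_r^{(s)}\big).\tag{10}$$
Here, for the given $r$ and for $r\le q\le t\le s$, the matrix $J_{q,t}$ solves $\partial_tJ_{q,t}=A(t,Z_t^{(r)})J_{q,t}$ with $J_{q,q}=\mathrm{Id}$.

*Step 4: Separating the large eigenvalues.* Fix $r>0$, and evaluate $A_t$ and $A_t^+$ along $Z^{(r)}$. Define $\bar J$ in the same way as $J$, with $A_t-A_t^+$ in place of $A_t$. Since $\|A_t-A_t^+\|\le b(t)$, $\int_0^sb(t)\,dt=2s$ and $\|A_t\|\le1/t$, Gronwall's inequality gives
$$\|\bar J_{r,t}\|\le e^{2s}<1.1,\qquad\|J_{t,s}\|\le s/t .$$
By variation of constants,
$$J_{r,s}-\bar J_{r,s}=\int_r^sJ_{t,s}\,A_t^+\,\bar J_{r,t}\,dt .$$
Minkowski's inequality, (7) and the substitution $b=\sqrt{s/t}$ yield
$$\big(\mathbb E\|J_{r,s}-\bar J_{r,s}\|_F^2\big)^{1/2}\le e^{2s}\sqrt{2e^3\Lambda}\int_0^s\frac{s\,e^{-b(t)/2}}{t^{3/2}}\,dt=4\sqrt2\,e^{1+2s}\sqrt{s\Lambda}\le17\sqrt{s\Lambda}.$$

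Given $Z_r^{(s)}$, the matrix $J_{r,s}-\bar J_{r,s}$ is independent of $V_r$. Hence, by (9),
$$\mathbb E\|(J_{r,s}-\bar J_{r,s})V_r\|^2\le17^2s\Lambda/r .$$
We integrate (10) over $r$ and bound the term $\bar J_{r,s}V_r$ by (8) and the Cauchy–Schwarz inequality. The result is
$$\big(\mathbb E\|Z_s^{(s)}-Z_s^{(0)}\|^2\big)^{1/2}\le1.1\sqrt{2sI}+34s\sqrt\Lambda.\tag{11}$$

*Step 5: Coupling the posteriors.* Applying (F1) in both directions gives
$$sW_2^2(\mu_{s,z},\mu_{s,z'})\le\mathrm{KL}(\mu_{s,z}\|\mu_{s,z'})+\mathrm{KL}(\mu_{s,z'}\|\mu_{s,z})=\langle z-z',a(s,z)-a(s,z')\rangle .$$
The distance between the means is at most $W_2$. Thus $W_2(\mu_{s,z},\mu_{s,z'})\le\|z-z'\|/s$. By (F1) again,
$$\mathbb E\,W_2^2\big(\mu^U_{s,Z_s},\mu_{s,Z_s}\big)\le\frac2sI(X;U|Z_s)\le\frac{2I}s .$$

Given $U=u$, the average of $\mu^u_{s,Z_s^{(s)}}$ is $\mu^u$, and the average of $\mu_{s,Z_s^{(0)}}$ is $\mu$. Joint convexity of $W_2^2$, the triangle inequality and (11) now give
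$$\sqrt{\mathcal W(X|U)}\le\sqrt{2I/s}+\frac1s\Big(1.1\sqrt{2sI}+34s\sqrt\Lambda\Big)\le15\sqrt I+34\sqrt\Lambda .$$
Since $15^2+34^2<1400$, this proves (5). The isotropic bound follows by letting $\tau$ decrease to $\log(n/I)$. ∎

### E. Identification Rate

A *multivariate source* of order $M$ is a concatenation of i.i.d. blocks of length $M$. Let $\xi_1,\dots,\xi_M$ now be the covariance eigenvalues of one block, and let $\sigma^2=\frac1M\sum_m\xi_m$. The Gaussian curve of [4] is given parametrically by
$$R=\frac1M\sum_m\log^+\frac{\xi_m}\tau,\qquad D_{\rm G}(R)=\frac2M\sum_m(\xi_m-\tau)_+ .\tag{12}$$
Let $R_{\rm G}(D)$ be its inverse. The second curve is
$$D_{\rm L}(R)=\inf_{\tau>0}\Big\{\tau R+\frac1M\sum_m\xi_me^{-\tau/\xi_m}\Big\}.\tag{13}$$

**Theorem 3.** *For every zero-mean multivariate log-concave source, of any order $M$, and every $R>0$,*
$$c\,\big(2\sigma^2-D_{\rm G}(R)\big)\le2\sigma^2-D^*(R)\le2\sigma^2-D_{\rm G}(R),\tag{14}$$
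$$D^*(R)\le1400\,D_{\rm L}(R).\tag{15}$$
*Consequently, for $0<D<2\sigma^2$,*
$$R_{\rm G}(D)-\log(1/c)\le R^*_{\rm ID}(D)\le R_{\rm G}(D).\tag{16}$$

*Proof.* A concatenation of $N$ blocks is log-concave, and its covariance repeats each $\xi_m$ exactly $N$ times. Let $\tau$ solve (12). Apply Lemma 1 at a level $\tau'>\tau$, and let $\tau'$ decrease to $\tau$. This gives $D^*(R)\ge D_{\rm G}(R)$.

If $R$ is $D$-achievable, then $\Pr\{\text{no}\}\to1$. Lemma 2 and Theorem 1 give the left inequality in (14). Lemma 2 and Theorem 2 give (15).

For (16), recall that reverse water-filling solves the allocation problem
$$2\sigma^2-D_{\rm G}(R)=\min\Big\{\frac2M\sum_m\xi_me^{-r_m}:\ r_m\ge0,\ \frac1M\sum_mr_m\le R\Big\}.\tag{17}$$
Adding $\log(1/c)$ to every $r_m$ multiplies the objective by $c$. So (14) implies $D_{\rm G}(R)\le D^*(R)\le D_{\rm G}(R+\log(1/c))$, which gives (16). ∎

For Gaussian sources, $c$ can be replaced by $1$. This recovers the formula of [4], with a converse that covers all schemes. For other sources, (14) is stronger than (16). It remains informative when only a small fraction of the components receives any rate.

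**Example 1.** Let $\xi_m=m^{-\alpha}$ with $0<\alpha<1$, and spend an integer number $k\in[1,M]$ of nats per block. Giving one nat to each of the first $k$ components in (17) shows that $MD_{\rm G}(k/M)\ge k^{1-\alpha}$. Taking $\tau=k^{-\alpha}$ in (13) shows that $MD_{\rm L}(k/M)\le C_\alpha k^{1-\alpha}$. Hence, $MD^*(k/M)$ has order $k^{1-\alpha}$ for every log-concave source with this spectrum. The constants depend only on $\alpha$.

## IV. Identification Rate of Log-Concave Sources with Memory

Following [5], a process is log-concave if all its finite-dimensional laws are log-concave. Theorems 1 and 2 require no independence between blocks, and their constants do not grow with $n$. They therefore apply directly to long segments of such a process.

**Theorem 4.** *Consider a zero-mean stationary log-concave process with a bounded power spectral density $\Phi$, and let $\sigma^2=\frac1{2\pi}\int_{-\pi}^\pi\Phi(\omega)\,d\omega>0$. Then (14)–(16) hold with*
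$$R=\frac1{2\pi}\int_{-\pi}^\pi\log^+\frac{\Phi(\omega)}\tau\,d\omega,\qquad D_{\rm G}(R)=\frac1\pi\int_{-\pi}^\pi(\Phi(\omega)-\tau)_+\,d\omega,$$
$$D_{\rm L}(R)=\inf_{\tau>0}\Big\{\tau R+\frac1{2\pi}\int_{-\pi}^\pi\Phi(\omega)\,e^{-\tau/\Phi(\omega)}d\omega\Big\}.$$
*In particular, with $\Phi_{\max}=\operatorname{ess\,sup}\Phi$,*
$$D^*(R)\le1400\,\Phi_{\max}R\log(e/R)\qquad(0<R\le1),\tag{18}$$
*and $R^*_{\rm ID}(D)>0$ for every $D>0$.*

*Proof.* The covariance eigenvalues $\xi_{n,i}$ of $n$ consecutive samples lie in $(0,\Phi_{\max}]$. By Szegő's theorem [21], every continuous function $G$ on $[0,\Phi_{\max}]$ satisfies
$$\frac1n\sum_iG(\xi_{n,i})\to\frac1{2\pi}\int_{-\pi}^\pi G(\Phi(\omega))\,d\omega .$$
This applies to $\log^+(\xi/\tau)$, $\min(\xi,\tau)$, $(\xi-\tau)_+$ and $\xi e^{-\tau/\xi}$, all taken as zero at $\xi=0$.

Let $\tau$ correspond to $R$. Lemma 1, applied at levels decreasing to $\tau$, gives $D^*(R)\ge D_{\rm G}(R)$.

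For $\tau'<\tau$ and large $n$, we have $nR\le\sum_i\log^+(\xi_{n,i}/\tau')$. Apply Lemma 2 and Theorem 1, let $n\to\infty$, and then let $\tau'$ increase to $\tau$. This completes (14). Lemma 2 and Theorem 2 give (15), and the integral form of (17) gives (16).

Finally, $\xi e^{-\tau/\xi}$ increases with $\xi$. Replacing $\Phi$ by $\Phi_{\max}$ in $D_{\rm L}$ and optimizing over $\tau$ gives (18). ∎

**Example 2.** Consider a stationary first-order autoregressive process with unit variance, coefficient $0\le\rho<1$, and i.i.d. zero-mean log-concave innovations. It is log-concave and has the same spectrum as the Gauss–Markov process. Its identification rate is therefore at most the Gauss–Markov rate of [4], and it is smaller by at most $\log(1/c)$, uniformly in $\rho$ and in the innovation law. Moreover, (18) holds with $\Phi_{\max}=(1+\rho)/(1-\rho)$.

## V. Component-based Model with Thresholding Schemes

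### A. Laplace Components

We now show that (15) cannot be improved by more than a universal factor. The scheme records only the positions of the unusually large coefficients.

**Theorem 5.** *For all $\xi_1,\dots,\xi_M>0$ and $R>0$, the multivariate source with independent zero-mean Laplace components of variances $\xi_m$ satisfies $D^*(R)\ge D_{\rm L}(R)/36$.*

*Proof.* If $R<1$, choose $\tau>0$ such that the numbers $r_m=e^{-\tau/\xi_m}$ have average $R$. If $R\ge1$, take $\tau=0$ and $r_m=1$. In both cases,
$$\frac1M\sum_mr_m\le R,\qquad D_{\rm L}(R)\le\frac1M\sum_m(\tau+\xi_m)r_m .$$
Define $l_m>2$ by $(l_m+1)e^{-l_m}=r_m/3$, and put $p_m=e^{-l_m}$. Then $l_m\ge1+\tau/\xi_m$ and $p_ml_m\ge2r_m/9$.

Let $\beta_m=\sqrt{\xi_m/2}$. The magnitude of the $m$th component is $\beta_m$ times a standard exponential variable $E$. Mark a sample of this component if its magnitude exceeds $l_m\beta_m$. The marks are independent Bernoulli($p_m$) variables, with entropy at most $p_m(l_m+1)=r_m/3$. Hence, they can be stored losslessly at rate $R$, apart from an erasure event of vanishing probability.

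The scheme answers no exactly when there is no erasure and
$$\sum_{\text{marked samples}}(l_m\beta_m-|y|)_+^2>nD,$$
where $y$ is the query sample at the marked position. Each term is at most the squared difference at that position, so the scheme is $D$-admissible.

By the law of large numbers, the sum divided by $n$ converges in probability to its mean. Jensen's inequality gives $\mathbb E(l_m-E)_+^2\ge(l_m-1)^2\ge l_m^2/4$. Thus the mean is at least
$$\frac1{8M}\sum_m\xi_mp_ml_m^2\ge\frac1{36M}\sum_m(\xi_m+\tau)r_m\ge\frac{D_{\rm L}(R)}{36}.\qquad∎$$

### B. Comparisons

For a white spectrum of unit power, $D_{\rm G}(R)=2(1-e^{-R})$, whereas $D_{\rm L}(R)=R\log(e/R)$ for $R\le1$. The Gaussian formula can therefore underestimate the threshold by a factor of order $\log(e/R)$, and for log-concave sources by no more. Theorem 5 with $M=1$ shows that (18) has the right order. We do not claim that (15) is attained by a stationary process for every spectral density.

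Some assumption beyond the covariance is necessary. Let a block be uniform on the $2M$ vectors $\pm\sqrt M e_m$, where $e_m$ is the $m$th unit vector. Its covariance is the identity, but it is described exactly at rate $\log(2M)/M$. At this rate $D^*=2$, so (14) fails, and (15) fails for large $M$.

Theorem 2 reaches a range that Poincaré inequalities do not. For an isotropic source and a signature of $k\ge1$ nats, the exponential concentration supplied by the KLS theorem gives $nD=O(k^2)$. For $k\le n$, Theorem 2 gives $nD=O(k\log(en/k))$, which is nontrivial up to $k$ of order $n$. The logarithmic Sobolev inequality of [22] yields a bound that is linear in $k$. However, it involves a subgaussian parameter, which the covariance does not control and which is infinite for Laplace sources.

In geometric terms, Theorem 2 gives a blowing-up lemma with an exceptional set, in the sense of Marton and Shields [23].

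**Corollary 1.** *Let $\mu$ be isotropic and log-concave on $\mathbb R^n$. Let $1\le k\le n$, $0<\varepsilon<1$ and $\varrho^2=4200\,\varepsilon^{-2}k\log(en/k)$. There is a set $G$ with $\mu(G)\ge1-\varepsilon$ such that every Borel set $E\subseteq G$ with $\mu(E)\ge e^{-k}$ satisfies $\mu\{y:\operatorname{dist}(y,E)\le\varrho\}\ge1-\varepsilon$.*

*Proof.* Call a Borel set bad if it has measure at least $e^{-k}$ and violates the conclusion. Take a maximal disjoint family of bad sets, which has at most $e^k$ members. Let $G$ be the complement of their union. By maximality, $G$ contains no bad set.

Let $U$ identify the cell of this partition that contains $X\sim\mu$. Then $I(X;U)\le\log(1+e^k)\le2k$. As in Lemma 2, $\mathcal W(X|U)\ge(1-\mu(G))\,\varepsilon\varrho^2$. Theorem 2 with $\tau=\log(en/k)$ gives $\mathcal W(X|U)\le\varepsilon^2\varrho^2$. Hence, $\mu(G)\ge1-\varepsilon$. ∎

The exceptional set is needed. Under the product Laplace law, a coordinate half-space of measure $e^{-k}$ must be enlarged by a distance of order $k$.

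## VI. Conclusions

We studied quadratic similarity queries without false negatives for log-concave sources, either in i.i.d. blocks or stationary with a bounded spectral density. The KLT does not make the components of these sources independent. Nevertheless, reverse water-filling determines the gap to the similarity limit up to a universal factor. A component-based scheme that uses only the covariance is within a universal number of bits per sample of the identification rate.

At low rates, a dimension-free transport inequality limits the gain from non-Gaussianity. In the block model, independent Laplace components attain this limit up to a universal factor. We have not tried to optimize the constants.
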